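\documentclass[conference,draftcls,onecolumn]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage{times}

\newtheorem{defi}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lemm}{Lemma}

\newcommand{\bE}{{\mathbb E}}
\newcommand{\bF}{{\mathbb F}}
\newcommand{\bZ}{{\mathbb Z}}
\newcommand{\pr}[1]{\operatorname{Pr}\left\{#1\right\}}
\newcommand{\Pc}{P_{\mathrm c}}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Secure Source Coding with Linear Encoders:\\ From Erasures to Errors for Every Pair of Nested Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
A uniform binary source is compressed by a linear encoder. The legitimate decoder (Bob) also sees the source through erasures of probability $\epsilon$, and an eavesdropper (Eve) sees it through a memoryless symmetric channel with Bhattacharyya parameter $Z$. We prove that if $\epsilon\geq 2Z/(1+Z)$, then for \emph{every} linear function of the source, at every block length, Eve's equivocation and error probability are at most Bob's. Unrestricted encoders, in contrast, give positive secrecy against a noisy binary symmetric channel for all $\epsilon<1$. Earlier comparisons of errors with erasures concern the whole codeword. This one holds for arbitrary nested codes, whose inner code need not be decodable. It follows from an exact statement: for every additive code over a finite abelian group with symmetric noise, there is a randomized decoder whose error has precisely the law of the pure ferromagnet on the code. As consequences, every family of stabilizer codes with a positive erasure threshold has an explicit positive depolarizing threshold, the bit-flip threshold of the toric code is at least $4.49\%$, and the information-percolation bound for binary spin synchronization is tight on every graph up to a factor of four in the edge parameter. For the binary symmetric channel, $2Z/(1+Z)$ cannot be replaced by any number below $Z$. The remaining factor, which is less than two, is left open.
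\end{abstract}

\section{Introduction}

An encoder (Alice) broadcasts a description of a source. The legitimate decoder (Bob) and an eavesdropper (Eve) both receive it, and each has a noisy observation of the source. Villard and Piantanida~\cite{vp} found the optimal trade-off between the rate, Bob's distortion and Eve's equivocation. In their binary example, Bob observes the source through a binary erasure channel (BEC) and Eve through a binary symmetric channel (BSC). Their formula gives positive secrecy for every erasure probability below one, however small Eve's positive crossover probability is. They close by asking about secrecy measured by Eve's distortion, a question later taken up in~\cite{scp}.

The scheme of~\cite{vp} uses nonlinear random codebooks. The usual implementations of binning are linear: syndromes in source coding~\cite{csiszar}, and cosets of nested codes on the wiretap channel~\cite{wyner,ow}. One would like to know whether a linear scheme can deliver something to Bob through erasures while hiding it from an eavesdropper who suffers only a few errors. The secret need not be the whole source. It may be one symbol, one parity, or a message masked by dummy bits. In coding terms, there are two codes $K\subseteq C$, and only the coset of $K$ is to be decoded. The same problem arises for degenerate quantum codes, where $K$ is the stabilizer~\cite{dklp}, and for the synchronization of spins on a graph~\cite{ammss}.

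It is known how to pass from errors to erasures. The BEC with erasure probability $4p(1-p)$ is less noisy than the BSC with crossover probability $p$, which leads to the information-percolation bounds of~\cite{pw17,pw20,ab}. For the opposite direction there are two lines of work. The first treats the whole codeword, that is, $K=\{0\}$. H\k{a}z{\l}a, Samorodnitsky and Sberlo~\cite{hss}, building on~\cite{sam}, transferred erasure decoding to symmetric channels whose Bhattacharyya parameter $Z$ satisfies $\log_2(1+Z)<\epsilon$. The recent paper~\cite{sharp} proves the sharp inequality: a uniform word of a binary linear code has no more conditional entropy on such a channel than on the BEC with $\epsilon=Z$. These results do not settle the nested problem. The entropy of a coset is the entropy for $C$ minus the entropy for $K$, and two upper bounds cannot be subtracted. The second line allows a nontrivial $K$ but uses its geometry, through counts of paths or clusters~\cite{dklp,dkp}, or through paths with few intersections~\cite{ammss,gs}. For graphs, \cite{est} derives bounds on the number of cutsets from percolation.

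This paper gives a comparison for all nested codes, with no assumption on distance, sparsity or geometry. We construct a decoder whose error is exactly a sample of the ferromagnet on $C$ with weight $Z$ per nonzero symbol. The positions where it errs are then contained in an i.i.d.\ random set, which plays the role of Bob's erasures. The comparison with the ferromagnet has the best possible parameter for the BSC. The resulting erasure probability, $2Z/(1+Z)$ in the binary case, is within a factor of two of the best possible. We do not determine the optimal value.

The proof uses two copies of the noise, weighted by square roots of their probabilities. This is the measure behind the Bhattacharyya union bound~\cite{gallager}. The new step is to notice that each copy is distributed as the true noise plus further independent noise, so that a decoder can produce it. This step was suggested by the identities for products of Gaussians on lattices in~\cite{rsd}. The passage from the ferromagnet to an i.i.d.\ set is the standard Fortuin--Kasteleyn expansion and comparison~\cite{grimmett}, written for subgroups.

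Section~II gives the model and the main theorems, and Section~III draws their consequences. Section~IV contains the proofs. Section~V returns to the binary example of~\cite{vp}, and Section~VI concludes.

\subsection*{Notations}
Throughout, $G$ is a finite abelian group of order $q\geq2$, written additively. Its uniform law is $u$, the point mass at zero is $\delta_0$, and $*$ denotes convolution. For a subgroup $C$ of $G^n$ and $S\subseteq\{1,\dots,n\}$, we write $C_S$ for the subgroup of words of $C$ that vanish outside $S$. The largest probability of guessing $M$ from $Y$ is $\Pc(M|Y)$. Logarithms are binary, $h_2$ is the binary entropy function, and $a\star b=a(1-b)+(1-a)b$.

\section{Problem Definition and Main Results}

\subsection{Problem Definition}

The source $A^n$ is uniform on $G^n$. Bob's side information $B^n$ is obtained by erasing each symbol independently with probability $\epsilon$. For $\lambda\in[0,1]$, let
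\[
\mu_\lambda=(1-\lambda)\,\delta_0+\lambda\,u
\]
be the $q$-ary symmetric noise. Eve's side information is $E_i=(\Lambda_i,A_i+N_i)$. Here the pairs $(\Lambda_i,N_i)$ are i.i.d.\ and independent of the source, $\Lambda_i$ takes values in $[0,1]$, and $N_i$ has law $\mu_{\Lambda_i}$ given $\Lambda_i$. For $q=2$, the constant $\Lambda_i=2p$ gives the BSC with crossover probability $p$, and random $\Lambda_i$ give all binary memoryless symmetric channels~\cite{ru}.

\begin{defi}
A \emph{linear encoder} is a homomorphism $f$ from $G^n$ to a finite abelian group, and its message is $W=f(A^n)$. A \emph{linear secret} is $M=\varphi(A^n)$, where $\varphi$ is another such homomorphism. The associated nested codes are
\[
C=\ker f\ ,\qquad K=C\cap\ker\varphi\ .
\]
\end{defi}

The rate is not restricted, and every pair of subgroups $K\subseteq C\subseteq G^n$ arises in this way. The Bhattacharyya parameter of $\mu_\lambda$ is
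\[
z(\lambda)=\sum_{y\in G}\sqrt{\mu_\lambda(y)\mu_\lambda(y+a)}
=2\sqrt{\Big(1-\lambda+\frac\lambda q\Big)\frac\lambda q}+(q-2)\frac\lambda q\ ,
\]
for any $a\neq0$. It is at most one by the Cauchy--Schwarz inequality. Put $Z=\bE[z(\Lambda_1)]$ and
\begin{equation}
\label{eq:epsstar}
\epsilon^*=\bE\left[\frac{q\,z(\Lambda_1)}{1+(q-1)z(\Lambda_1)}\right]\ \leq\ \frac{qZ}{1+(q-1)Z}\ ,
\end{equation}
where the inequality is Jensen's. For the BSC, $Z=2\sqrt{p(1-p)}$ and $\epsilon^*=2Z/(1+Z)$.

\begin{defi}
Fix the value of $\Lambda^n$ and let $z_i=z(\Lambda_i)$. For $c\in G^n$ and $\mathcal X\subseteq G^n$, put
\[
z^c=\prod_{i:\,c_i\neq0}z_i\ ,\qquad T(\mathcal X)=\sum_{c\in\mathcal X}z^c\ .
\]
The \emph{ferromagnetic law} on $C$ and the \emph{random-cluster law} on subsets of $\{1,\dots,n\}$ are
\begin{equation}
\label{eq:laws}
\pi_C(c)=\frac{z^c}{T(C)}\ ,\qquad
\phi_C(S)=\frac{|C_S|}{T(C)}\prod_{i\in S}z_i\prod_{i\notin S}(1-z_i)\ .
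\end{equation}
\end{defi}

\subsection{Main Results}

The following statements are proved in Section~\ref{sec:proofs}. They hold for every block length $n$.

\begin{theo}
\label{th:decoder}
For every linear encoder, Eve can compute from $(W,E^n)$ and her own randomness an estimate $\hat A^n$ whose error $\Gamma=\hat A^n-A^n$ has the following properties.
\begin{enumerate}
\item[(i)] The pair $(\Lambda^n,\Gamma)$ is independent of $A^n$. Given $\Lambda^n$, the law of $\Gamma$ is exactly $\pi_C$.
\item[(ii)] For any $\epsilon\in[\epsilon^*,1]$, there are random sets $S_0\subseteq S$ such that $(\Lambda^n,\Gamma,S_0,S)$ is independent of $A^n$ and:
\begin{itemize}
\item $S$ contains each index independently with probability $\epsilon$;
\item given $\Lambda^n$, the law of $S_0$ is $\phi_C$;
\item given $(\Lambda^n,S_0,S)$, the error $\Gamma$ is uniform on $C_{S_0}$.
\end{itemize}
\end{enumerate}
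\end{theo}

Thus $\hat A^n$ has the same message as $A^n$, and the two agree outside a set distributed like Bob's erasures. The estimate does not depend on any choice of secret.

\begin{theo}
\label{th:secrecy}
If $\epsilon\geq\epsilon^*$, then for every linear encoder and every linear secret,
\begin{eqnarray}
\Pc(M|WE^n)&\geq&\bE\left[\frac{T(K)}{T(C)}\right]\ \geq\ \Pc(M|WB^n)\ ,\label{eq:guess}\\
H(M|WE^n)&\leq&\bE\left[\log\frac{T(C)}{T(K)}\right]\ \leq\ H(M|WB^n)\ .\label{eq:equiv}
\end{eqnarray}
The first inequality of each line does not involve $\epsilon$ and always holds. Moreover, if $\epsilon\geq\epsilon^*$, then for every pseudometric $d$ on $G^n$ and every decoder $g$ with values in $G^n$,
\begin{equation}
\label{eq:metric}
\bE\big[d(A^n,\hat A^n)\big]\ \leq\ 2\,\bE\big[d(A^n,g(W,B^n))\big]\ .
\end{equation}
\end{theo}

In~\eqref{eq:metric}, $d$ need not be additive or invariant under translations. For example, it may indicate whether an arbitrary nonlinear function takes different values at its two arguments. The equivocation bound~\eqref{eq:equiv} rests on the next inequality.

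\begin{prop}
\label{prop:bhatt}
Fix $\Lambda^n$, a subgroup $K$ of $G^n$ and $v\in G^n$. Let $\rho$ be the law of the coset $N^n+K$. Then
\[
\sum_{x\in G^n/K}\sqrt{\rho(x)\rho(x+v)}\ \leq\ \frac{T(v+K)}{T(K)}\ .
\]
\end{prop}

The classical union bound gives the numerator alone. The denominator matters because $T(K)$ is exponential in $n$ as soon as $K$ contains linearly many independent words of bounded weight and the $z_i$ are bounded away from zero. Repetition codes show how much room for improvement remains.

\begin{prop}
\label{prop:limit}
Let Eve's channel be a BSC with $0<p<1/2$. For the repetition code $C$, with $K=\{0\}$, Proposition~\ref{prop:bhatt} is an equality for each $v\in C$. If $\epsilon<Z$ and $n$ is large and even, then the secret $M=A_1$ satisfies $\Pc(M|WE^n)<\Pc(M|WB^n)$ and $H(M|WE^n)>H(M|WB^n)$.
\end{prop}

\section{Special Cases of Interest}

The quantities in Theorem~\ref{th:secrecy} do not depend on the value taken by $W$, since a translation maps one coset of $C$ to any other. Conditioning on $W=0$ turns them into channel coding quantities for a uniform word of $C$. Eve's quantities are also those of guessing $N^n+K$ from the syndrome $N^n+C$; see Section~\ref{sec:proof2}. We use both readings below.

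\subsection{Binary Sources and Coset Codes}

\begin{coro}
\label{coro:sandwich}
Let $q=2$. Fix a linear encoder and a linear secret, and write $H_\epsilon$ for $H(M|WB^n)$ at erasure probability $\epsilon$. Then
\[
H_{\bE[z(\Lambda_1)^2]}\ \leq\ H(M|WE^n)\ \leq\ H_{\epsilon^*}\ .
\]
\end{coro}

The left inequality is known. Given $\Lambda^n$, the BEC with erasure probability $z_i^2$ is less noisy than Eve's $i$-th BSC, and this order is preserved by products~\cite{pw17}. The right inequality is~\eqref{eq:equiv}.

For a BSC, put $\theta=1-2p$, so that $\theta^2=1-Z^2$. The two erasure channels deliver a symbol with probabilities
\[
\theta^2\qquad\text{and}\qquad\frac{1-Z}{1+Z}=\frac{\theta^2}{(1+Z)^2}\geq\frac{\theta^2}4\ .
\]
On linear secrets, the BSC is therefore equivalent to an erasure channel up to a factor of four in the delivery probability.

\begin{coro}
Let $K\subseteq C$ be binary linear codes. A uniform message in $C/K$ is sent as a uniform word of the corresponding coset. Suppose that the main channel is a BEC with $\epsilon\geq\epsilon^*$ and that Eve's channel is memoryless and symmetric. Then Eve obtains at least as much information about the message as Bob, and her optimal error probability is at most his. In particular, such codes achieve no positive secrecy rate.
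\end{coro}

This is Theorem~\ref{th:secrecy} conditioned on $W=0$. If Eve's channel is a BSC with $p>0$ and $\epsilon<1$, the secrecy capacity is nevertheless positive. Indeed, by~\cite{ck} it is at least the quantity~\eqref{eq:nonlinear} below.

\subsection{Eve's Noise Is Not Symmetric}

\begin{coro}
Suppose that Eve observes $A_i+N_i$, where the $N_i$ are independent, independent of the source, and have arbitrary known laws with $\pr{N_i\neq0}\leq p<1/2$. Compute $\epsilon^*$ from the constant $\lambda=qp/(1+(q-2)p)$. If $\epsilon\geq\epsilon^*$, then $\Pc(M|WE^n)\geq\Pc(M|WB^n)$ and $H(M|WE^n)\leq H(M|WB^n)$ for every linear encoder and linear secret.
\end{coro}

\emph{Proof:}
Write the law of $N_i$ as $\mu=(1-p)\delta_0+p\nu$, with $\nu$ a probability law. Its convolution inverse is
\[
\mu^{-1}=\frac1{1-p}\sum_{k\geq0}\Big(\frac{-p}{1-p}\Big)^k\nu^{*k}\ .
\]
This has total mass one. Summing over odd $k$ shows that its entries are at least $-p/(1-2p)$. Since $\lambda/q=(1-\lambda)p/(1-2p)$, the function $\kappa=(1-\lambda)\mu^{-1}+\lambda u$ is a probability law, and $\mu*\kappa=\mu_\lambda$. Eve adds noise of law $\kappa$ to her observation, and Theorem~\ref{th:secrecy} applies.
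\hfill$\blacksquare$

For fixed $q$, this value of $\epsilon^*$ tends to zero with $p$.

\subsection{Stabilizer Codes}

Identify the Pauli operators on $n$ qubits, up to phases, with $(\bF_2^2)^n$. Let $K$ be the stabilizer of a code and $C$ its normalizer. A decoder sees the syndrome $N^n+C$ without error, and succeeds if it finds $N^n+K$. An erased qubit suffers a uniform Pauli error at a known position. Depolarizing noise with error probability $p\leq3/4$ is $\mu_{4p/3}$. Hence~\eqref{eq:guess}, with $q=4$ and with $q=2$, gives the following.

\begin{coro}
For every stabilizer code, the optimal failure probability under i.i.d.\ depolarizing noise with error probability $p\leq3/4$ is at most the optimal failure probability under i.i.d.\ erasures of probability
\[
\frac{4z}{1+3z}\ ,\qquad z=2\sqrt{\frac{p(1-p)}3}+\frac{2p}3\ .
\]
For every CSS code, the same holds for i.i.d.\ bit flips of probability $p\leq1/2$ and erasures of probability $2Z/(1+Z)$, where $Z=2\sqrt{p(1-p)}$.
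\end{coro}

Depolarizing noise is erasure noise whose positions have been forgotten. So a family of stabilizer codes has a positive depolarizing threshold \emph{if and only if} it has a positive erasure threshold. No condition on weights, rate or distance is needed. An erasure threshold of $1/2$ gives a depolarizing threshold of at least $0.0257$ and, for CSS codes, a bit-flip threshold of at least $0.0285$.

When the ferromagnet is understood, the middle term of~\eqref{eq:guess} gives more.

\begin{coro}
For the $L\times L$ toric code with i.i.d.\ bit flips and perfect syndromes, the optimal failure probability tends to zero as $L\to\infty$ whenever $p\leq 1/2$ and $2\sqrt{p(1-p)}<\sqrt2-1$. In particular, it does so for $p\leq0.0449$.
\end{coro}

\emph{Proof:}
Here $C$ is the cycle space of the torus grid and $K$ is the space of boundaries. If the spanning subgraph with edge set $S$ has $k(S)$ components, then $|C_S|=2^{|S|-L^2+k(S)}$. Thus $\phi_C$ is the random-cluster measure with cluster weight $2$ and edge odds $2Z/(1-Z)$. These odds are below $\sqrt2$, the critical value on $\bZ^2$~\cite{bdc}.

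Below the critical value, the wired measure on a ball of radius $r$ connects the center to the boundary with probability at most $e^{-cr}$, for some $c>0$~\cite{drt}. By Theorem~\ref{th:decoder}, the decoder can fail only if $S_0$ contains a noncontractible cycle. Such a cycle joins some vertex to the boundary of its ball of radius $r=\lfloor L/2\rfloor-1$. The wired measure dominates the restriction of $\phi_C$ to that ball~\cite{grimmett}. The failure probability is therefore at most $L^2e^{-cr}$.
\hfill$\blacksquare$

The path-counting bound of~\cite{dklp} is $0.0373$. The numerically estimated threshold is about $0.109$.

\subsection{Spins on a Graph}

Put independent uniform spins $\sigma_a\in\{\pm1\}$ on the vertices of a finite connected graph. Each edge reports the product of its two spins, flipped independently with probability $p\in(0,1/2)$. The posterior law of the spins is the random-bond Ising model on the Nishimori line. For two distinct vertices $a$ and $b$, let $m$ be the posterior mean of $\sigma_a\sigma_b$. Let $\tau(t)$ be the probability that $a$ and $b$ are connected in bond percolation with parameter $t$.

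\begin{coro}
Let $\theta=1-2p$, and let $\gamma$ be the correlation of $\sigma_a$ and $\sigma_b$ in the pure ferromagnetic Ising model on the graph with $e^{-2\beta}=2\sqrt{p(1-p)}$. Then
\[
\tau(\theta^2/4)\ \leq\ \gamma\ \leq\ \frac{2\gamma}{1+\gamma}\ \leq\ \bE[m^2]\ \leq\ \tau(\theta^2)\ .
\]
\end{coro}

\emph{Proof:}
The last inequality is the information-percolation bound~\cite{ab,pw20}. Let $C$ be the cut space, and let $K$ consist of the cuts that do not separate $a$ from $b$. Then $\pi_C$ is the law of the set of disagreeing edges in the ferromagnet, so $T(K)/T(C)=(1+\gamma)/2$. Bob knows $\sigma_a\sigma_b$ exactly when unerased edges connect $a$ to $b$. Hence~\eqref{eq:guess} gives $\gamma\geq\tau(1-\epsilon^*)\geq\tau(\theta^2/4)$.

For $v\in C\setminus K$, the left side of Proposition~\ref{prop:bhatt} equals $\bE\sqrt{1-m^2}$. Therefore
\[
1-\bE[m^2]\ \leq\ \bE\sqrt{1-m^2}\ \leq\ \frac{1-\gamma}{1+\gamma}\ ,
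\]
which is the third inequality. The second holds because $0\leq\gamma\leq1$.
\hfill$\blacksquare$

On every graph, then, long-range order of the pure Ising model implies long-range order on the Nishimori line, at an explicit noise level.

\section{Proofs of the Main Results}
\label{sec:proofs}

Unless stated otherwise, $\Lambda^n$ is fixed. We write $\mu=\mu_{\Lambda_1}\times\dots\times\mu_{\Lambda_n}$ for the law of $N^n$, and $Y^n=A^n+N^n$.

\subsection{Two Copies of the Noise}

For a subgroup $C$ of $G^n$, define
\[
Q_C(a,b)=\frac{\sqrt{\mu(a)\mu(b)}}{T(C)}\ \one\{b-a\in C\}\ ,\qquad a,b\in G^n\ .
\]

\begin{lemm}
\label{lem:two}
$Q_C$ is a probability law. If $(a,b)$ is drawn from it, then:
\begin{enumerate}
\item[(a)] $a-b$ has law $\pi_C$;
\item[(b)] given $a$, the word $b$ is distributed on the coset $a+C$ proportionally to $\sqrt{\mu}$;
\item[(c)] $a$ has law $\mu*\kappa_C$ for some probability law $\kappa_C$ on $G^n$.
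\end{enumerate}
\end{lemm}

\emph{Proof:}
Since $\mu$ is a product,
\begin{equation}
\label{eq:overlap}
\sum_{a\in G^n}\sqrt{\mu(a)\mu(a+c)}=z^c\qquad\text{for all }c\in G^n\ .
\end{equation}
So $Q_C$ has total mass one and $b-a$ has law $\pi_C$. This law is symmetric, which proves (a). Part (b) is read from the definition.

For (c), condition on $b-a=c$, where $z^c>0$. The coordinates of $a$ are then independent. If $c_i=0$, then $a_i$ has law $\mu_\lambda$, where $\lambda=\Lambda_i$. If $c_i\neq0$, it has law
\[
\nu(y)=\frac{\sqrt{\mu_\lambda(y)\mu_\lambda(y+c_i)}}{z(\lambda)}\ \geq\ \frac\lambda q\ ,
\]
because all values of $\mu_\lambda$ are at least $\lambda/q$ and $z(\lambda)\leq1$. If $\lambda<1$, then $\kappa=(\nu-\lambda u)/(1-\lambda)$ is a probability law, and
\[
\mu_\lambda*\kappa=(1-\lambda)\kappa+\lambda u=\nu\ .
\]
If $\lambda=1$, then $\nu=u=\mu_\lambda$. Taking products over the coordinates, the conditional law of $a$ is $\mu*\kappa^{(c)}$ for some probability law $\kappa^{(c)}$. Put $\kappa_C=\sum_c\pi_C(c)\kappa^{(c)}$.
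\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:decoder}}

\subsubsection{The decoder}
Eve knows $f(N^n)=f(Y^n)-W$, and hence the coset $N^n+C$. She proceeds in three steps.
\begin{itemize}
\item She draws $\Xi$ from $\kappa_C$, independently of $(A^n,N^n)$.
\item She draws $b$ from the coset $N^n+\Xi+C$, proportionally to $\sqrt\mu$.
\item She outputs $\hat A^n=Y^n+\Xi-b$.
\end{itemize}

\subsubsection{Law of the error}
Let $a=N^n+\Xi$. By Lemma~\ref{lem:two}(c), $a$ has the first marginal of $Q_C$. In particular $\mu(a)>0$ almost surely, so the second step is well defined. By Lemma~\ref{lem:two}(b), the pair $(a,b)$ has law $Q_C$. The error is $\Gamma=a-b$, which has law $\pi_C$ by Lemma~\ref{lem:two}(a). The joint law of $(\Lambda^n,N^n,\Xi,b)$ given $A^n$ does not depend on $A^n$. This proves (i).

\subsubsection{Random-cluster representation}
Expanding the product $z^c=\prod_i\big(z_i+(1-z_i)\one\{c_i=0\}\big)$ gives, for $c\in C$,
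\[
\pi_C(c)=\frac1{T(C)}\sum_{S_0}\one\{c\in C_{S_0}\}\prod_{i\in S_0}z_i\prod_{i\notin S_0}(1-z_i)\ .
\]
Thus $\phi_C$ is a probability law. A sample of $\pi_C$ is obtained by drawing $S_0$ from $\phi_C$ and then a uniform word of $C_{S_0}$.

\subsubsection{Comparison with independent erasures}
For $i\notin J$, the map $c\mapsto c_i$ is a homomorphism from $C_{J\cup\{i\}}$ to $G$ with kernel $C_J$. So $r=|C_{J\cup\{i\}}|/|C_J|$ is at most $q$. Whenever the conditioning event has positive probability,
\[
\pr{i\in S_0\mid S_0\setminus\{i\}=J}=\frac{rz_i}{1-z_i+rz_i}\ \leq\ \frac{qz_i}{1+(q-1)z_i}=:\epsilon_i\ .
\]
By averaging, the same bound holds for the probability $t_i$ that $i\in S_0$ given $S_0\cap\{1,\dots,i-1\}$.

Take i.i.d.\ uniform variables $U_i$ on $[0,1]$. For $i=1,\dots,n$ in turn, put $i$ in $S_0$ if $U_i<t_i$, and put $i$ in $S'$ if $U_i<\epsilon_i$. Then $S_0$ has law $\phi_C$ and $S_0\subseteq S'$.

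Now let $\Lambda^n$ be random. The pairs $(\Lambda_i,U_i)$ are i.i.d., so $S'$ contains each index independently with probability $\bE[\epsilon_i]=\epsilon^*$. Add further indices independently to obtain a set $S\supseteq S'$ of density $\epsilon$. Finally, draw $\Gamma$ uniformly from $C_{S_0}$.

In this construction $(\Lambda^n,\Gamma)$ has the same law as in (i). We may therefore attach $(S_0,S)$ to the decoder's actual error, by drawing it from its conditional law given $(\Lambda^n,\Gamma)$ with fresh randomness. This proves (ii).
\hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:bhatt}}

For $x\in G^n/K$, let $F(x)=\sum_{a\in x}\sqrt{\mu(a)}$. Apply Lemma~\ref{lem:two} to the subgroup $K$. Under $Q_K$, the coset $a+K$ has law
\[
\rho'(x)=\frac{F(x)^2}{T(K)}=\sum_{\xi}\kappa_K(\xi)\,\rho(x-\xi)\ .
\]
The first expression comes from the definition of $Q_K$, and the second from part (c) of the lemma. Consequently,
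\begin{eqnarray*}
\sum_x\sqrt{\rho(x)\rho(x+v)}
&=&\sum_x\sum_\xi\kappa_K(\xi)\sqrt{\rho(x-\xi)\rho(x+v-\xi)}\\
&\stackrel{(a)}{\leq}&\sum_x\sqrt{\rho'(x)\rho'(x+v)}\\
&=&\frac1{T(K)}\sum_xF(x)F(x+v)\\
&=&\frac1{T(K)}\sum_{c\in v+K}\ \sum_{a\in G^n}\sqrt{\mu(a)\mu(a+c)}\\
&\stackrel{(b)}{=}&\frac{T(v+K)}{T(K)}\ ,
\end{eqnarray*}
where $(a)$ is the Cauchy--Schwarz inequality in $\xi$, and $(b)$ is~\eqref{eq:overlap}.
\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:secrecy}}
\label{sec:proof2}

Let $S_0\subseteq S$ be as in Theorem~\ref{th:decoder}. The set $S$ has the law of Bob's erasure pattern and is independent of the source, so we may use it as that pattern. Given $(W,B^n)$, the source is uniform on a coset of $C_S$, and $M$ is uniform on a coset of $\varphi(C_S)$. Hence
\begin{equation}
\label{eq:bob}
\Pc(M|WB^n)=\bE\,\frac1{|\varphi(C_S)|}\ ,\qquad H(M|WB^n)=\bE\log|\varphi(C_S)|\ .
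\end{equation}
Theorem~\ref{th:decoder} also gives
\begin{equation}
\label{eq:ratio}
\frac{T(K)}{T(C)}=\pr{\varphi(\Gamma)=0\mid\Lambda^n}=\bE\left[\frac1{|\varphi(C_{S_0})|}\ \Big|\ \Lambda^n\right]\ .
\end{equation}

\subsubsection{Guessing probability}
Eve's guess $\varphi(\hat A^n)$ is correct when $\varphi(\Gamma)=0$. Since $\varphi(C_{S_0})\subseteq\varphi(C_S)$, equations~\eqref{eq:bob} and~\eqref{eq:ratio} give~\eqref{eq:guess}.

\subsubsection{Equivocation}
Fix $\Lambda^n$. The word $Y^n$ is uniform and independent of $N^n$. Given $Y^n$, knowing $W$ is the same as knowing $N^n+C$, and knowing $(W,M)$ is the same as knowing $N^n+K$. Eve's equivocation is therefore $H(N^n+K\,|\,N^n+C)$.

Let $s$ range over the cosets of $C$ of positive probability $\rho(s)$, and let $x$ range over cosets of $K$. Then
\begin{eqnarray*}
H(N^n+K\,|\,N^n+C)
&\stackrel{(a)}{\leq}&\sum_s\rho(s)\log\Big(\sum_{x\subseteq s}\sqrt{\rho(x)/\rho(s)}\Big)^2\\
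&\stackrel{(b)}{\leq}&\log\sum_s\Big(\sum_{x\subseteq s}\sqrt{\rho(x)}\Big)^2\\
&=&\log\sum_{v\in C/K}\ \sum_x\sqrt{\rho(x)\rho(x+v)}\\
&\stackrel{(c)}{\leq}&\log\frac{T(C)}{T(K)}\\
&\stackrel{(d)}{\leq}&\bE\big[\log|\varphi(C_{S_0})|\ \big|\ \Lambda^n\big]\ ,
\end{eqnarray*}
where
\begin{itemize}
\item step $(a)$ holds because Shannon entropy is at most R\'enyi entropy of order $1/2$;
\item step $(b)$ is Jensen's inequality;
\item step $(c)$ is Proposition~\ref{prop:bhatt}, summed over the cosets of $K$ in $C$;
\item step $(d)$ is Jensen's inequality applied to~\eqref{eq:ratio}.
\end{itemize}
Averaging over $\Lambda^n$ and using $S_0\subseteq S$ with~\eqref{eq:bob} proves~\eqref{eq:equiv}. Taking $\epsilon=\epsilon^*$ shows that the first inequalities of~\eqref{eq:guess} and~\eqref{eq:equiv} always hold.

\subsubsection{Distortion}
Since $\Gamma\in C_S$, the words $A^n$ and $\hat A^n=A^n+\Gamma$ have the same message and the same unerased symbols. Since $(\Gamma,S)$ is independent of the uniform word $A^n$, the word $\hat A^n$ is also uniform and independent of $S$. So $(\hat A^n,W,B^n)$ and $(A^n,W,B^n)$ have the same law. Taking expectations in
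\[
d(A^n,\hat A^n)\leq d(A^n,g(W,B^n))+d(\hat A^n,g(W,B^n))
\]
proves~\eqref{eq:metric}.
\hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:limit}}

With $K=\{0\}$, the equality is~\eqref{eq:overlap}. Bob's error probability is $\epsilon^n/2$ and his equivocation is $\epsilon^n$. For even $n$, Eve's posterior on $A_1$ is uniform whenever exactly half of her symbols are flipped. This event has probability
\begin{equation}
\label{eq:tie}
\binom n{n/2}\big(p(1-p)\big)^{n/2}\ \geq\ \frac{Z^n}{n+1}\ .
\end{equation}
Her equivocation is at least this number, and her error probability is at least half of it. If $\epsilon<Z$, then $Z^n/(n+1)>\epsilon^n$ for all large $n$.
\hfill$\blacksquare$

\section{Application Example: Linear Coding of a Binary Source with BEC and BSC Side Information}

Take a uniform binary source, a BEC with $0<\epsilon<1$ at Bob, and a BSC with $0<p<1/2$ at Eve. In~\cite{vp}, the range of $\epsilon$ is divided at $2p$, $4p(1-p)$ and $h_2(p)$. These are the points at which Bob stops dominating Eve in the degraded, less noisy and more capable orders. Linear coding adds two further points, $Z$ and $\epsilon^*$; see Table~\ref{tab:values}.

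For a given encoder, let $D_B$ and $D_E$ be the smallest expected Hamming distortions per symbol at Bob and at Eve. Let $\Delta=\frac1nH(A^n|WE^n)$.

\begin{prop}
\label{prop:example}
In this model the following hold.
\begin{enumerate}
\item[(a)] For every $\epsilon<1$, there is a sequence of unrestricted encoders with $D_B\to0$, while $\Delta$ and $D_E$ stay bounded away from zero.
\item[(b)] If $\epsilon<Z$, there is such a sequence of linear encoders.
\item[(c)] If $\epsilon\geq2Z/(1+Z)$, every linear encoder, of any rate and length, has
\[
D_E\leq D_B\qquad\text{and}\qquad\Delta\leq2D_B\ .
\]
\end{enumerate}
\end{prop}

\emph{Proof:}
Fano's inequality gives $\Delta\leq h_2(D_E)$. In (a) and (b) it therefore suffices to bound $\Delta$ from below.

Part (a) follows from~\cite[Corollary~1]{vp}. That result shows that vanishing distortion at Bob is compatible with equivocation rate $I(A;B|U)-I(A;E|U)$, for any $U$ generated from $A$ alone. Take $U$ to be the output of a BSC with crossover probability $x$. The equivocation rate is then
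\begin{equation}
\label{eq:nonlinear}
(1-\epsilon)h_2(x)-h_2(x\star p)+h_2(p)\ .
\end{equation}
This is positive for small $x>0$, since the first term has infinite slope at zero and the remainder has finite slope.

For (b), choose an even $k$ with $\eta=Z^k/(k+1)-\epsilon^k>0$. Split the source into blocks of length $k$ and send the $k-1$ consecutive differences in each block. One uniform bit per block remains unknown. Bob sees it through a BEC with erasure probability $\epsilon^k$. By~\eqref{eq:tie}, Eve's equivocation about it is at least $\epsilon^k+\eta$. A linear Slepian--Wolf code~\cite{csiszar} with $\epsilon^k+\eta/2$ bits per block lets Bob recover these bits with vanishing error probability. It leaves Eve at least $\eta/2$ bits of equivocation per block.

For (c), apply~\eqref{eq:guess} to each secret $M=A_i$ and average over $i$. This gives $D_E\leq D_B$. Next apply~\eqref{eq:equiv} to $M=A^n$, which gives $n\Delta\leq\bE\dim C_S$. The dimension of $C_S$ is at most the number of symbols that Bob cannot determine. He errs on each of these with probability $1/2$, so $\bE\dim C_S\leq2nD_B$.
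\hfill$\blacksquare$

\begin{table}[!h]
\caption{Values of Bob's erasure probability that separate the regimes.}
\label{tab:values}
\centering
\begin{tabular}{c||ccc|cc}
$p$ & $2p$ & $4p(1-p)$ & $h_2(p)$ & $Z$ & $2Z/(1+Z)$\\
\hline
$0.1$ & $0.200$ & $0.360$ & $0.469$ & $0.600$ & $0.750$\\
$0.01$ & $0.020$ & $0.040$ & $0.081$ & $0.199$ & $0.332$
\end{tabular}
\end{table}

For instance, let $p=0.01$ and $\epsilon=1/3$. Choosing $x=0.0014$ in~\eqref{eq:nonlinear} gives more than $10^{-3}$ bits of equivocation per symbol. With a linear encoder, Eve knows every linear function of the source at least as well as Bob does.

The bound $\Delta\leq2D_B$ concerns the whole source, and it already follows from~\cite{sharp} in the larger range $\epsilon\geq Z$. The bound $D_E\leq D_B$ compares the two decoders symbol by symbol, and our proof of it uses the nested theorem.

\section{Summary and Discussions}

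For every additive code with symmetric noise, we constructed a decoder whose error is exactly ferromagnetic. As a result, an eavesdropper who suffers errors matches a legitimate decoder who suffers erasures on every linear secret, provided that the source is uniform, the encoder is linear and $\epsilon\geq\epsilon^*$. Under the same conditions she is within a factor of two of him for every pseudometric distortion. In this range, the secrecy promised by~\cite{vp} for the binary example requires nonlinear encoding. The same comparison transfers erasure thresholds to all stabilizer codes and gives a converse to information percolation on all graphs.

The optimal constant is not determined here. For the BSC, the smallest erasure probability at which the comparison holds for all nested codes lies between $Z$ and $2Z/(1+Z)$. We conjecture that it is $Z$, as it is for the entropy of the whole codeword~\cite{sharp}. The loss in~\eqref{eq:epsstar} grows with the alphabet size. Finally, the decoder samples from Gibbs measures on the code, and no claim is made that it is efficient.

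\end{document}
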